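# The Curse of Horizon in Planning with Exogenous Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

In many control problems, all randomness comes from an input process that the controller cannot influence. One simulated input then reveals the effect of every action, so the classical exponential lower bound for planning with a simulator does not apply. Whether the sample size must nevertheless grow exponentially in the horizon $H$ is a question that goes back to Shapiro and Nemirovski (2005). We prove that it must. Using secret sharing, we construct problems with $O(H)$ controlled states and actions in which no planner can distinguish optimal value $1$ from optimal value at most $1/16$ with fewer than $2^H$ simulator calls. The same holds for multistage stochastic linear programs of polynomial size. We also determine the base of the exponential. With $A$ actions, $(C\log A)^H\varepsilon^{-3}$ calls suffice for accuracy $\varepsilon$, and no bound polynomial in $1/\varepsilon$ has a base of smaller order. Finally, for distinguishing large from polynomially small optimal values, we find the order of the exponent for every $A$. With two actions, this problem takes $\exp\{\Theta(H\log\log H/\log H)\}$ calls.

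## 1 Introduction

Planning with a simulator is a basic tool of reinforcement learning (RL). By sampling a look-ahead tree, an agent can act near-optimally at a cost that does not depend on the number of states (Kearns et al., 2002; Grill et al., 2016; Jonsson et al., 2020). This cost is exponential in the horizon. For general Markov decision processes, the exponential is unavoidable because a reward can be hidden behind any one of the $A^H$ action sequences.

Many applications have more structure. In inventory control, cloud resource allocation and portfolio management, the effect of an action is known once demands, arrivals or prices are given, and these inputs evolve independently of the controller. RL studies such problems as Markov decision processes with exogenous inputs (Sinclair et al., 2023), and optimisation studies them as multistage stochastic programs. A single simulated input sequence evaluates all $A^H$ action sequences at once, so nothing can be hidden behind an untried action.

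Yet general-purpose algorithms for this model still use exponentially many samples (Shapiro, 2006; Swamy and Shmoys, 2012). Shapiro and Nemirovski (2005) argued from the size of sampled scenario trees that multistage programs are intractable in general. Reaiche (2016) proved a lower bound for that particular method, and Dyer and Stougie (2006) proved computational hardness results, which do not bound the number of samples. In the other direction, Goldberg and Chen (2018) showed that optimal stopping needs only polynomially many samples in $H$ at any fixed accuracy. To our knowledge, no exponential lower bound valid for all planners was known.

We prove such a bound. In our construction, a hidden controller follows a random strategy, and the real controller is rewarded for finishing in the same state. Success depends on whether the two start in the same state. The simulated futures act as shares of this secret, and any collection of fewer than $2^H$ of them carries no information about it.

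We then study the dependence on the number of actions, which we match with two estimators: (i) a multilevel estimator of the optimal value, and (ii) a ratio estimator that tests whether this value is large or small. Table 1 summarises the results at constant accuracy. The bounds for testing match in all three regimes. Those for estimation match in the last regime, and differ by at most a logarithmic factor in the exponent in the other two.

**Table 1.** Order of the logarithm of the number of calls as $H\to\infty$. Estimation has a fixed accuracy $\varepsilon\le1/4$. Testing separates values at least $3/4$ from values at most $1/(16H)$.

| Actions | Estimation, lower bound | Estimation, upper bound | Testing, both bounds |
|---|---|---|---|
| $A=2$ | $H\log\log H/\log H$ | $H$ | $H\log\log H/\log H$ |
| $A=H^{\Theta(1)}$ | $H$ | $H\log\log H$ | $H$ |
| $\log A\ge\log^2H$ | $H\log\log A$ | $H\log\log A$ | $H\log\log A$ |

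## 2 Background and Problem Setup

### 2.1 Planning with Exogenous Inputs

The *inputs* $\xi_0,\ldots,\xi_H$ form a Markov chain on an arbitrarily large finite set, with $\xi_0$ fixed. An input records its time index and may record the whole past, so the Markov property is no restriction. The *controlled state* $z_t$ takes $S$ values and starts at $z_0$. At time $t<H$, the controller observes $(z_t,\xi_t)$ and chooses one of $A\ge2$ actions $a_t$. The next input is then drawn, and

$$z_{t+1}=F(z_t,a_t,\xi_{t+1}).$$

The reward is $R(z_H,\xi_H)\in[0,1]$. The value functions are given by $V_H=R$ and

$$Q_t(z,a,\xi)=\mathbb E\big[V_{t+1}\big(F(z,a,\xi_{t+1}),\xi_{t+1}\big)\,\big|\,\xi_t=\xi\big],\qquad V_t(z,\xi)=\max_aQ_t(z,a,\xi). \tag{1}$$

We write $V^*=V_0(z_0,\xi_0)$. Rewards collected along the way can be accumulated in the controlled state.

The planner knows $F$, $R$ and $z_0$, but not the law of the inputs. In one *call*, it selects $\xi_0$ or a previously returned non-terminal input, and receives an independent draw of the next input. Computation is free.

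Let $N(H,A,\varepsilon)$ be the smallest number of calls with which a randomised planner can estimate $V^*$ to within $\varepsilon$, with probability at least $3/4$, on every instance. Throughout, logarithms are natural, and $c,C>0$ denote universal constants whose values may change.

### 2.2 Scenario-Tree Algorithms

The standard algorithm draws a group of $G$ successors at every node and solves (1) on the resulting tree, using about $G^H$ calls. Maximising over sample averages biases the value upwards, and the bias accumulates over the stages. A union bound shows that a group size of order $H^2\varepsilon^{-2}\log(SA)$ is sufficient.

Multilevel Monte Carlo (Heinrich, 2001; Giles, 2008) improves the dependence on $\varepsilon$. It has been applied to Bellman equations (Beck et al., 2023) and to nested expectations of fixed depth (Syed and Wang, 2023; Sun et al., 2026). These methods still branch at every level of their recursions. Our question is how much branching is necessary.

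### 2.3 From Estimation to Testing

For $p\in(0,1/16]$, let $T(H,A,p)$ be the number of calls needed to decide, with probability at least $3/4$, whether $V^*\le p$ or $V^*\ge3/4$. An estimator yields such a test, so

$$N(H,A,\varepsilon)\ge T(H,A,p)\qquad\text{for all }\varepsilon\le1/4. \tag{2}$$

The difficulty of testing depends on $A$ and $p$ through the quantities

$$\rho=\frac{\log A}{\log(1/p)},\qquad \psi(\rho)=\log(1+\rho)+\rho\log(1+1/\rho).$$

The function $\psi$ is increasing and concave, with $\psi(0+)=0$. It has order $\rho\log(1/\rho)$ for small $\rho$ and order $\log\rho$ for large $\rho$.

## 3 Lower Bounds via Secret Sharing

### 3.1 A Hard Instance of Linear Size

Let $q$ be a prime, and let states and actions be elements of the field $\mathbb F_q$. The inputs reveal independent uniform *challenges* $x_1,\ldots,x_H\in\mathbb F_q$. The real and hidden controllers evolve as

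$$z_{t+1}=a_t+z_tx_{t+1},\qquad \sigma_{t+1}=\alpha(x_1,\ldots,x_t)+\sigma_tx_{t+1}.$$

The real controller starts at $z_0=0$. The *secret* $\sigma_0$ and the table $\alpha$ are fixed, unknown parameters of the instance. The last input also reveals the *target* $\sigma_H$, and the reward is $\mathbf 1\{z_H=\sigma_H\}$.

If $\sigma_0=0$, an optimal policy copies $\alpha$ and always succeeds. Otherwise, the two states merge with probability $1/q$ per step, whichever actions are taken. To see why the two cases are hard to distinguish, unroll the recursion:

$$\sigma_H=\sigma_0\,x_1\cdots x_H+\sum_{t=0}^{H-1}\alpha(x_1,\ldots,x_t)\,x_{t+2}\cdots x_H.$$

The $t$th summand does not involve $x_{t+1}$. The secret thus determines the interaction of order $H$, which is the analogue of the last term in a Hoeffding (1948) decomposition. An $H$-fold finite difference recovers it from $2^H$ targets. The following theorem shows that fewer targets reveal nothing.

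**Theorem 1 (Exponential lower bound).** *In the instance above, $V^*=1$ if $\sigma_0=0$, and $V^*\le H/q$ otherwise. If the entries of $\alpha$ are independent and uniform, then the observations of any planner making fewer than $2^H$ calls have a law that does not depend on $\sigma_0$. In particular, $2^H$ calls are necessary to distinguish $V^*=1$ from $V^*\le1/16$, even when $S=A\le32H$.*

We make three remarks.

1. Choosing actions is equally hard. Prepend a step in which the controller selects $z_0$, and draw $\sigma_0$ uniformly. The optimal value is then $1$. A planner that makes fewer than $2^H$ calls before its first action earns at most $(H+1)/q$ in expectation.
2. The inputs driving the dynamics are independent and have a known law. Only the final reward depends on the past in an unknown way.
3. The argument bounding $V^*$ is the soundness argument of the sum-check protocol (Lund et al., 1992). The secrecy argument composes the threshold scheme of Shamir (1979) along a tree, as in Benaloh and Leichter (1988).

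The instance can be written as a linear program, so convexity does not remove the difficulty.

**Corollary 1 (Multistage linear programs).** *There is a family of $(H+1)$-stage stochastic linear programs for which estimating the optimal value to within $1/4$, with probability $3/4$, requires $2^H$ conditional samples. Each stage has $O(H^2)$ variables lying in a probability simplex, all coefficients are in $\{0,\pm1\}$, the objective lies in $[0,1]$, and every feasible decision has a feasible continuation.*

### 3.2 General Action Sets

Two modifications adapt the construction to other values of $A$. With many actions, the controller can enter a long key at each step, which raises the number of shares needed to recover a secret. With few actions, the key is entered over several steps and is followed by several challenges. Each response is masked by a fresh pad, so the additional challenges reduce the chance of merging without giving away additional shares.

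**Theorem 2 (General lower bounds).** *Let $0<p\le1/(16H)$. Then:*

*(a) $T(H,A,p)\ge(\rho/20)^H$.*

*(b) If $H\rho\ge C_0$, where $C_0$ is a universal constant, then $\log T(H,A,p)\ge cH\psi(\rho)$.*

*(c) If $\varepsilon\le(7/8)^H/4$, then $N(H,A,\varepsilon)\ge(\log A/31)^H$.*

*The instances in (a) and (b) have $S$ polynomial in $A/p$. Those in (c) have $S=479$.*

Taking $p=1/(16H)$ in part (b) and applying (2) gives the lower bounds in Table 1. Part (c) identifies the best possible base. If $N(H,A,\varepsilon)=O(B^H\varepsilon^{-d})$ uniformly in $H$ and $\varepsilon$, then letting $H\to\infty$ gives $B\ge(7/8)^d\log A/31$.

## 4 The Multilevel and Ratio Estimators

### 4.1 The Multilevel Estimator

We first show that the base $\log A$ is attainable. The estimator shares every sampled input among all states and actions. We measure its error in the $L^s$ norm with $s=\max(2,\log A)$. In this norm, a maximum over $A$ actions inflates errors by a factor of at most $e$, so no union bound over states is needed.

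> **Algorithm 1** (Multilevel estimator $\widehat V_{t,\ell}(\cdot,\xi)$, with parameter $\eta\in(0,1]$).
>
> 1. If $\ell=0$, return $0$. Otherwise, if $t=H$, return $R(\cdot,\xi)$.
> 2. Set $J=\ell+3$. For each $j=1,\ldots,J$, draw $n_j=\lceil72s\eta^{-1}2^{(2+\eta)(J-j)}\rceil$ successors of $\xi$.
> 3. For each successor $\xi'$ in group $j$, recursively compute $\widehat V_{t+1,j}(\cdot,\xi')-\widehat V_{t+1,j-1}(\cdot,\xi')$ with fresh samples. Evaluate this difference at $F(z,a,\xi')$ for every $(z,a)$.
> 4. Let $\widehat Q(z,a)$ be the sum of the $J$ group averages. Return $z\mapsto\max_a\widehat Q(z,a)$.

**Theorem 3 (Upper bound for estimation).** *For all $H\ge1$, $A\ge2$ and $\varepsilon,\eta\in(0,1]$,*

$$N(H,A,\varepsilon)\le(C\eta^{-2}\log A)^H\,\varepsilon^{-2-2\eta}.$$

*In particular, $N(H,A,\varepsilon)\le(C\log A)^H\varepsilon^{-3}$. The same bounds hold for the number of calls per decision of an $\varepsilon$-optimal policy.*

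By Theorem 2(c), the base is optimal up to a constant factor. Theorem 2(a) further gives, for every $\varepsilon\le1/4$,

$$\Big(\frac{\log A}{20\log(16H)}\Big)^H\le N(H,A,\varepsilon)\le(C\log A)^H\varepsilon^{-3}.$$

For fixed $H$ and $\varepsilon$, the complexity therefore has exact order $(\log A)^H$. Exogenous inputs reduce the branching factor of planning from $A$ to $\log A$, and no further.

### 4.2 The Ratio Estimator

When $\rho$ is small, Theorem 2(b) forces the tree to branch at only a fraction of the stages. Our second estimator attains this rate. It weights each action by the product of its outcomes on earlier samples, and evaluates the resulting mixture on one fresh sample. The output is a ratio of two sums of products. We transform the rewards to lie in $[p,1]$, which keeps the denominators positive and the logarithms bounded.

> **Algorithm 2** (Ratio estimator $W_{t,j}(\cdot,\xi)$, for $j\ge0$).
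>
> 1. If $t=H$, return $p^{\,1-R(\cdot,\xi)}$.
> 2. For each $i=0,\ldots,j$, draw a successor $\xi^{(i)}$ and recursively compute $W_{t+1,i}(\cdot,\xi^{(i)})$ with fresh samples. Let $Y_i(z,a)$ be its value at $F(z,a,\xi^{(i)})$.
> 3. Return
> $$z\mapsto\frac{\sum_a\prod_{i\le j}Y_i(z,a)}{\sum_a\prod_{i<j}Y_i(z,a)}.$$

The weights are those of Bayesian aggregation under logarithmic loss (Cesa-Bianchi and Lugosi, 2006). Reward-weighted updates appear in Dayan and Hinton (1997), and the use of one online learner per state in Even-Dar et al. (2009). The saving here comes from the shape of the recursion. The index $j$ never increases along a path, so the size of the tree is a binomial coefficient rather than a power.

**Theorem 4 (Sharp bound for testing).** *For $0<p\le1/16$ and $G=\lceil4H\rho\rceil$,*

$$T(H,A,p)\le45\binom{H+G}{H}.$$

*Consequently, whenever $A^{-H/C_0}\le p\le1/(16H)$,*

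$$cH\psi(\rho)\le\log T(H,A,p)\le CH\psi(\rho).$$

Within this range of $p$, there are three regimes.

1. With **few actions** ($\rho\ll1$), testing takes $\exp\{\Theta(H\rho\log(1/\rho))\}$ calls.
2. In the **balanced regime** ($\rho\asymp1$), it takes $2^{\Theta(H)}$ calls. Theorem 1 lies in this regime.
3. With **many actions** ($\rho\gg1$), it takes $(\Theta(\rho))^H$ calls, so the optimal branching factor has order $\rho$.

## 5 Discussion

Knowing how every action responds to every input removes the need to search over actions, but it does not remove the exponential dependence on the horizon. The remaining difficulty is to determine whether a plan that succeeds in hindsight could have been chosen in advance. Three questions are left open.

1. For estimation at constant accuracy, our bounds on the exponent differ by a factor of $\log H/\log\log H$ when $A=2$, and by $\log\log H$ when $A$ is polynomial in $H$. Theorem 4 shows that a better lower bound cannot come from separating large values from polynomially small ones.
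2. Using only $\min(H,\lfloor q/16\rfloor)$ steps in Theorem 1 gives a lower bound of $2^{\Omega(\min\{H,S\})}$. We do not know an upper bound with a matching dependence on $S$.
3. Our instances have inputs with long memory. It would be useful to identify the weakest mixing condition under which polynomially many samples suffice.

## Appendix A Proofs of the main theorems

Section A.1 develops the construction behind all the lower bounds. Sections A.2 and A.3 specialise it, and Sections A.4 and A.5 analyse the two estimators. We repeatedly use Bertrand's postulate: for every real $x\ge1$, the interval $[x,2x]$ contains a prime.

### A.1 The general construction

Fix a prime $q$, integers $n,g\ge1$ and $r\ge0$, and a finite set $\mathcal X$ of challenges. A *$(g,\delta)$-code* is a linear map $(z,y)\mapsto P_{z,y}$ from $\mathbb F_q^n\times\mathbb F_q^r$ to the functions $\mathcal X\to\mathbb F_q$, with two properties.

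- **(C1)** For every $z$ and every set of at most $g$ challenges, some $y$ makes $P_{z,y}$ constant on that set.
- **(C2)** If $z\ne0$, then for every $y$, the function $P_{z,y}$ takes no single value on more than a fraction $\delta$ of $\mathcal X$.

Part (a) below is the Reed–Solomon construction. Part (b) is a random-code argument of the kind used by Chen et al. (2007).

**Lemma A.1 (Existence of codes).**

*(a) For all $q,n,g$, there is a $(g,(g+n-1)/q)$-code with $r=g-1$.*

*(b) If $K\ge8$ is an integer and $q\ge(eK)^2$, then for every $g$ there is a $(g,1/K)$-code with $n=1$ and $r=4g$.*

*Proof.* **(a)** Take $\mathcal X=\mathbb F_q$ and

$$P_{z,y}(x)=\sum_{i=1}^{g-1}y_ix^i+\sum_{i=1}^nz_ix^{g+i-1}.$$

On any set of at most $g$ points, $-P_{z,0}$ agrees with a polynomial of degree at most $g-1$. Letting $y$ be its non-constant coefficients proves (C1). If $z\ne0$, then $P_{z,y}$ minus any constant is a non-zero polynomial of degree at most $g+n-1$. Counting its roots proves (C2).

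**(b)** Let $|\mathcal X|=16gK$ and $P_{z,y}(x)=zw_x+\langle y,v_x\rangle$, where all $w_x\in\mathbb F_q$ and $v_x\in\mathbb F_q^{4g}$ are independent and uniform.

Property (C1) holds if every $g$ of the vectors $v_x$ are linearly independent. Since $16eK\le q$, this fails with probability at most

$$\binom{16gK}{g}q^{g-4g}\le(16eK)^gq^{-3g}\le q^{-2g}.$$

For (C2), we may take $z=1$ by scaling. For fixed $y$, the values $P_{1,y}(x)$ are independent and uniform. A given value occurs at least $16g$ times with probability at most

$$\binom{16gK}{16g}q^{-16g}\le(eK/q)^{16g}\le q^{-8g}.$$

There are $q^{4g+1}$ choices of $y$ and of the value. The total failure probability is thus at most $q^{-2g}+q^{1-4g}<1$. ∎

We next turn a code into a planning problem with $m\ge1$ *blocks*, each consisting of $n$ rounds.

**Dynamics.** A block starts from a vector $z\in\mathbb F_q^n$, which is $0$ in the first block. At the start of the block, the controller enters a *key* $y\in\mathbb F_q^r$. In round $i$, it enters a *pad* $d_i\in\mathbb F_q$. An independent uniform challenge $x_i\in\mathcal X$ then arrives, and the system records

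$$z_i'=d_i+P_{z,y}(x_i). \tag{3}$$

The next block starts from $z'=(z_1',\ldots,z_n')$.

Keys and pads are spelled out by strings of actions, through fixed surjections. Each challenge arrives with the input following the last action of its round, and the other inputs only advance the time index. With $\theta=\log q/\log A$, a block takes

$$b=\lceil(r+1)\theta\rceil+(n-1)\lceil\theta\rceil \tag{4}$$

steps. We require $mb\le H$, and insert idle steps at the beginning if needed.

The controlled state stores $z$, the coordinates of $z'$ recorded so far, and the actions taken in the current block. Hence $S\le q^{2n}A^b\le A^{3b}$. If $b=1$, then $S=q$ suffices.

**Rewards.** Consider the tree of challenge sequences of length at most $mn$. Call a node a *junction* if its depth is a multiple of $n$. Attach a hidden pad to every non-leaf node and a hidden key to every non-leaf junction.

Give the root a *secret* $\sigma\in\mathbb F_q^n$. Running (3) from $\sigma$ with the hidden keys and pads assigns a secret to every junction. The secret of a leaf is called its *target*.

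Each input records the challenges so far, and the last input also records the target. The reward is $1$ if the final vector equals the target, and $0$ otherwise. Thus $F$ and $R$ are known, and the hidden variables affect only the law of the last input.

**Lemma A.2 (Separation and secrecy).** *Consider this problem for a $(g,\delta)$-code with $\delta\le1$. Let $k=g+1$ if $n=1$, and $k=\lfloor g/2\rfloor+2$ otherwise.*

*(a) For every choice of hidden keys and pads, $V^*=1$ if $\sigma=0$. If $\sigma\ne0$, then $V^*\le1-(1-\delta^n)^m\le m\delta^n$.*

*(b) If the hidden keys and pads are independent and uniform, then the observations of any planner making fewer than $k^m$ calls have a law that does not depend on $\sigma$.*

*Proof.* **(i) Separation.** In a fixed instance, each hidden key or pad is a function of the challenges already observed. Copying them is therefore a valid policy, and it earns $1$ when $\sigma=0$.

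Now suppose that a block starts from a vector $z$ different from the current secret $\sigma'$. Let $y^*$ and $d_i^*$ be the hidden key and pads along the realised path. By linearity, the $i$th coordinates of the next vector and the next secret agree exactly when

$$P_{z-\sigma',\,y-y^*}(x_i)=d_i^*-d_i.$$

Everything in this equation other than $x_i$ is determined before $x_i$ is drawn. By (C2), the equation holds with conditional probability at most $\delta$. All $n$ coordinates therefore agree with probability at most $\delta^n$. If $\sigma\ne0$, then under any policy the vector differs from the secret at every junction with probability at least $(1-\delta^n)^m$. This proves (a).

**(ii) Secrecy for a fixed set of leaves.** Fix a set $\mathcal L$ of fewer than $k^m$ leaves, and mark them. Working upwards, mark a junction if at least $k$ of the junctions one block below it are marked. A marked root would require $k^m$ marked leaves, so the root is unmarked.

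We claim that for every unmarked junction, and every value $\Delta$ of its secret, the keys and pads in its subtree can be chosen so that all targets in $\mathcal L$ below it are zero. We argue by induction from the leaves, where the claim is vacuous.

For an unmarked non-leaf junction, let $E$ be the set of marked junctions one block below it, so that $|E|\le k-1$. If $E$ is empty, choose the key and pads of this block arbitrarily and apply the induction hypothesis. Otherwise, consider the union of the paths to $E$. Call a node of this union *branching* if it has at least two children in the union.

At most $g$ edges of the union leave branching nodes. If $n=1$, this holds because $|E|\le g$. If $n>1$, write $\deg(v)$ for the number of children of $v$ in the union. Then

$$\sum_{v\text{ branching}}\deg(v)\le2\sum_{v\text{ branching}}\{\deg(v)-1\}=2(|E|-1)\le g.$$

By (C1), some key $y$ makes $P_{\Delta,y}$ constant on the challenges labelling these edges. At every internal node of the union, $P_{\Delta,y}$ then takes a single value on the outgoing edges of the union. Set the pad at that node to the negative of this value, and set the other pads of the block arbitrarily.

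By (3), every junction in $E$ now has secret zero. Setting all keys and pads in its subtree to zero makes all its targets zero. The remaining junctions one block below are unmarked, and the induction hypothesis applies to each of their disjoint subtrees. This proves the claim.

Let $\omega$ collect all hidden keys and pads. By (3), the vector of targets on $\mathcal L$ is a linear function $\Phi(\sigma,\omega)$. For every $\sigma$, the claim provides $\omega_\sigma$ with $\Phi(\sigma,\omega_\sigma)=0$. Hence

$$\Phi(\sigma,\omega)=\Phi(0,\omega-\omega_\sigma).$$

When $\omega$ is uniform, so is $\omega-\omega_\sigma$. The law of the targets on $\mathcal L$ therefore does not depend on $\sigma$.

**(iii) Adaptive planners.** Condition on the planner's random coins and on the sequence of uniform challenges that the simulator will use. Both are independent of $\omega$. The interaction is now determined by the targets it encounters. A feasible transcript occurs exactly when the leaves listed in it have the listed targets. There are fewer than $k^m$ such leaves, so by step (ii) its probability does not depend on $\sigma$. This proves (b). ∎

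A test that succeeds with probability $3/4$ on every instance also does so on average over $\omega$. Lemma A.2 thus implies

$$T(H,A,p)\ge k^m\qquad\text{whenever }mb\le H\text{ and }m\delta^n\le p. \tag{5}$$

### A.2 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Apply Lemma A.1(a) with $g=n=1$, and take $A=q$ and $m=H$. There is no key, $P_z(x)=zx$, $\delta=1/q$, $b=1$ and $k=2$. This is the instance of Section 3.1, so the first two assertions follow from Lemma A.2. For the last, choose a prime $q\in[16H,32H]$. ∎

*Proof of Corollary 1.* Use the same prime and the same inputs. At each stage $t=0,\ldots,H$, introduce variables $\mu_t(z,a)\ge0$ for $z,a\in\mathbb F_q$, which may depend on the inputs up to time $t$. Maximise $\mathbb E\sum_a\mu_H(\sigma_H,a)$ subject to

$$\sum_a\mu_0(z,a)=\mathbf 1\{z=0\},\qquad \sum_{a'}\mu_{t+1}(z',a')=\sum_{(z,a):\,a+zx_{t+1}=z'}\mu_t(z,a).$$

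Under any policy, the conditional laws of $(z_t,a_t)$ given the inputs form a feasible solution, with $a_H$ arbitrary. Conversely, every feasible solution arises in this way from the policy that chooses $a$ with probability proportional to $\mu_t(z,a)$. The optimal value is therefore $V^*$, and Theorem 1 applies. The structural properties follow directly from the constraints. ∎

### A.3 Proof of Theorem 2

Write $\lambda=\log(1/p)$, so that $\log A=\rho\lambda$.

**(a)** The bound is trivial if $\rho<20$. Otherwise, set

$$g=\lfloor\rho/20\rfloor,\qquad K=\lceil H/p\rceil,$$

and choose a prime $q\in[(eK)^2,2(eK)^2]$. Since $p\le1/(16H)$, we have $16\le K\le p^{-2}/8$, and hence $q\le p^{-4}$. The code of Lemma A.1(b) satisfies

$$(r+1)\log q\le5g\cdot4\lambda\le\log A.$$

Thus $b=1$ and $S=q\le A$. With $m=H$, we have $m\delta\le p$. By (5), $T\ge(g+1)^H\ge(\rho/20)^H$.

**(b)** If $\rho\ge400$, then $\psi(\rho)\le1+\log(2\rho)\le2\log\rho$. Part (a) gives $\log T\ge(H/2)\log\rho\ge H\psi(\rho)/4$.

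Suppose next that $\rho<400$. Let $u=\lceil1/\rho\rceil$, so that $1/\rho\le u\le401/\rho$. Choose a prime $q$ between $\max(A,25u^2)$ and twice this number. Apply Lemma A.1(a) with

$$g=\lceil\sqrt u\,\rceil,\qquad n=\lceil4\lambda/\log q\rceil.$$

**(i) Separation.** We have $g\le u$ and $n\le4u$, so $g+n-1\le5u\le\sqrt q$. Hence $\delta^n\le q^{-n/2}\le p^2$. This gives $m\delta^n\le p$ for every $m\le H$.

**(ii) Block length.** The choice of $q$ gives $1\le\theta\le\log_2(50u^2)\le6\sqrt u$. By (4),

$$b\le2\theta g+2\theta(n-1)\le24u+8/\rho\le32u.$$

Take $C_0=32\cdot401$, so that $H\ge32u$. Then $m=\lfloor H/(32u)\rfloor$ satisfies $mb\le H$ and $m\ge H/(64u)$. Moreover, $S\le A^{96u}\le(A/p)^{96}$.

**(iii) Number of calls.** For every $n$, we have $k\ge(g+3)/2\ge(9u)^{1/4}$, by the inequality of arithmetic and geometric means. Therefore, (5) yields

$$\log T\ge\frac{H\log(9u)}{256\,u}.$$

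By monotonicity and concavity of $\psi$,

$$\psi(\rho)\le401\,\psi(1/u)\le401\,\frac{1+\log(1+u)}{u}\le401\,\frac{\log(9u)}{u}.$$

The last two displays prove (b).

**(c)** The bound is trivial if $\log A<31$. Otherwise, apply Lemma A.1(b) with $K=8$, the prime $q=479\ge(8e)^2$, and $g=\lfloor\log A/31\rfloor$. Since $5\log479<31$, we have $b=1$. Take $m=H$.

By Lemma A.2(a), the values for $\sigma=0$ and $\sigma\ne0$ differ by at least $(7/8)^H>2\varepsilon$. An $\varepsilon$-accurate estimator distinguishes the two cases. By Lemma A.2(b), it needs at least $(g+1)^H\ge(\log A/31)^H$ calls. ∎

### A.4 Proof of Theorem 3

We use the following inequality of Rio (2009). For $s\ge2$ and independent centred random variables $X_i$,

$$\Big\|\sum_iX_i\Big\|_s^2\le(s-1)\sum_i\|X_i\|_s^2. \tag{6}$$

We also use the bound $\sum_{i\ge0}2^{-\eta i}\le2/\eta$ for $\eta\in(0,1]$.

**(i) Accuracy.** We show by backward induction on $t$ that, for all $z$, $\xi$ and $\ell$,

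$$\|\widehat V_{t,\ell}(z,\xi)-V_t(z,\xi)\|_s\le2^{-\ell}. \tag{7}$$

This is immediate if $\ell=0$ or $t=H$. Otherwise, fix $(z,a)$. The expectations of the group averages telescope, so the induction hypothesis gives

$$|\mathbb E\widehat Q(z,a)-Q_t(z,a,\xi)|\le2^{-J}.$$

Apply the induction hypothesis conditionally on the successor. Each difference in group $j$ then has $L^s$ norm at most $3\cdot2^{-j}$, and at most $6\cdot2^{-j}$ after centring. The differences are independent, so (6) gives

$$\|\widehat Q(z,a)-\mathbb E\widehat Q(z,a)\|_s^2\le s\sum_{j=1}^J\frac{36\cdot4^{-j}}{n_j}\le4^{-J}\,\frac\eta2\sum_{j=1}^J2^{-\eta(J-j)}\le4^{-J}.$$

Bounding a maximum of $s$th powers by their sum, we obtain

$$\Big\|\max_a|\widehat Q(z,a)-Q_t(z,a,\xi)|\Big\|_s\le A^{1/s}\,2^{1-J}\le\frac e4\,2^{-\ell}. \tag{8}$$

This proves (7).

**(ii) Cost.** Suppose that at time $t+1$, each level $j$ uses at most $B2^{(2+2\eta)j}$ calls, where $B\ge1$. This holds at time $H$ with $B=1$. Each successor requires one call and two recursive evaluations. The cost of level $\ell$ at time $t$ is therefore at most

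$$\sum_{j=1}^J3n_jB2^{(2+2\eta)j}\le\frac{432\,sB}{\eta}\,2^{(2+2\eta)J}\sum_{j=1}^J2^{-\eta(J-j)}\le\frac{Cs}{\eta^2}\,B\,2^{(2+2\eta)\ell}.$$

Since $s\le3\log A$, the cost at the root is at most $(C\eta^{-2}\log A)^H2^{(2+2\eta)\ell}$.

**(iii) Conclusion.** Take $\ell=\lceil\log_2(2/\varepsilon)\rceil$. By (7) and Markov's inequality, the error exceeds $\varepsilon$ with probability at most $1/4$. This gives the first bound, and $\eta=1/2$ gives the second.

For the policy, run Algorithm 1 afresh at each visited input with $\ell=\lceil\log_2(2H/\varepsilon)\rceil$, and choose an action maximising $\widehat Q$. By (8), the expected value of $V_t-Q_t$ at the chosen action is at most $\varepsilon/H$. The sum of these expectations over $t$ is the loss of the policy. The additional cost factor $H^{2+2\eta}$ is absorbed into $C^H$. ∎

### A.5 Proof of Theorem 4

Write $\lambda=\log(1/p)$. For $t<H$, the output $W_{t,j}(z,\xi)$ is a convex combination of the variables $Y_j(z,a)$, with weights depending only on $Y_0,\ldots,Y_{j-1}$. By induction, all outputs lie in $[p,1]$.

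**(i) Upper bound on the mean.** We claim that

$$\mathbb EW_{t,j}(z,\xi)\le p+V_t(z,\xi). \tag{9}$$

At $t=H$, convexity gives $p^{1-R}\le(1-R)p+R$. For $t<H$, the induction hypothesis gives $\mathbb EY_j(z,a)\le p+Q_t(z,a,\xi)$. The weights are independent of $Y_j$, so (9) follows.

**(ii) Lower bound on the mean logarithm.** Define $\Lambda_t(z,\xi)=G^{-1}\sum_{j<G}\mathbb E\log W_{t,j}(z,\xi)$. We claim that

$$\Lambda_t(z,\xi)\ge-\lambda\{1-V_t(z,\xi)\}-\frac{(H-t)\log A}{G}. \tag{10}$$

Equality holds at $t=H$. For $t<H$, construct $W_{t,0},\ldots,W_{t,G-1}$ from the same variables $Y_0,\ldots,Y_{G-1}$. This leaves each marginal law unchanged. The ratios telescope, and the first denominator is $A$. Therefore,

$$\Lambda_t(z,\xi)=\frac1G\,\mathbb E\log\Big\{\frac1A\sum_a\prod_{i<G}Y_i(z,a)\Big\}. \tag{11}$$

Keeping only the term of an optimal action $a^*$ gives

$$\Lambda_t(z,\xi)\ge\mathbb E\big[\Lambda_{t+1}\big(F(z,a^*,\xi_{t+1}),\xi_{t+1}\big)\,\big|\,\xi_t=\xi\big]-\frac{\log A}{G}.$$

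Together with (1) and the induction hypothesis, this proves (10).

**(iii) The test.** At the root, compute

$$L=\frac1G\log\Big\{\frac1A\sum_a\prod_{i<G}Y_i(z_0,a)\Big\}\in[-\lambda,0].$$

By (11), its mean is $\Lambda_0(z_0,\xi_0)$. If $V^*\le p$, then (9) and Jensen's inequality give $\mathbb EL\le\log(2p)\le-3\lambda/4$. If $V^*\ge3/4$, then (10) and $G\ge4H\rho$ give $\mathbb EL\ge-\lambda/2$.

Compare the average of $45$ independent copies of $L$ with $-5\lambda/8$. By Hoeffding's inequality, the error probability is at most $e^{-90/64}<1/4$.

**(iv) Cost.** In one evaluation of $L$, the inputs drawn at depth $d$ correspond to the sequences $G-1\ge i_1\ge\cdots\ge i_d\ge0$. The number of calls is thus

$$\sum_{d=1}^H\binom{G-1+d}{d}=\binom{H+G}{H}-1.$$

This proves the first assertion.

**(v) Matching the lower bound.** The condition $p\ge A^{-H/C_0}$ is equivalent to $H\rho\ge C_0$, so the lower bound is Theorem 2(b). This condition also gives $G\le5H\rho$. The entropy bound for binomial coefficients and the concavity of $\psi$ yield

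$$\log\binom{H+G}{H}\le H\psi(G/H)\le5H\psi(\rho).$$

Finally, $H\psi(\rho)\ge\psi(H\rho)\ge\log C_0\ge\log45$. Hence $\log T\le6H\psi(\rho)$. ∎
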